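\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\LARGE \bf A Superpolynomial Lower Bound for Reliable Transmission with Locally Bounded Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of sending a value to a designated receiver in a synchronous undirected network in which each normal node has a bounded number of malicious neighbors. The known algorithms that succeed whenever this is possible use exponentially many paths. We show that no efficient algorithm can replace them. For every fixed $r$, there are bounded-degree networks on $n$ nodes that permit transmission with $r$ malicious neighbors per normal node, but in which tolerating even one requires $2^{\Omega(n^{1/(4r)})}$ bits or time-steps. Without the degree bound, the cost remains superpolynomial for $r$ of order $\log n/\log\log n$. The bound is unconditional. It allows randomization, unlimited computation and full knowledge of the topology, but no secrets shared in advance. Our hard networks are not $(2f+1)$-robust in the sense of Zhang and Sundaram, where $f$ is the local fault bound. For undirected networks grown from a clique by their construction, with at least $2f+1$ edges per new node, we give a deterministic polynomial-time algorithm for broadcast from any normal source.
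\end{abstract}

\section{Introduction}

Two questions arise whenever information must pass through relays that cannot all be trusted: can it be delivered, and at what cost? If the whole network contains at most $f$ malicious nodes, one argument answers both. Two nonadjacent nodes can communicate reliably exactly when no set of at most $2f$ other nodes separates them \cite{Dolev82,DDWY93}. Menger's theorem then supplies $2f+1$ disjoint paths, and the receiver takes a majority vote. In that model, transmission is cheap whenever it is possible.

For large networks it is more natural to bound the number of malicious nodes in each neighborhood \cite{Koo04,Pelc05}. Zhang and Sundaram \cite{ZS11} studied broadcast and consensus in this \emph{$f$-local} model. They introduced $r$-robust graphs to explain when simple local rules succeed, and contrasted these rules with methods that use the entire topology at a much higher cost. This contrast has persisted. Local rules are efficient, but fail on many networks where communication is possible. Path flooding has optimal resilience \cite{PPS17}, but sends exponentially many messages. One would like an algorithm with both advantages, or at least an efficient algorithm that tolerates a constant fraction of the optimal number of faults.

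We prove that, for transmission to a designated receiver, neither exists. We construct networks that permit transmission against $r$-local adversaries, but in which every algorithm that resists $1$-local adversaries needs $2^{\Omega(n^{1/(4r)})}$ bits or time-steps, for each fixed $r$. An algorithm with polynomial time and communication must give up a factor $\Omega(\log n/\log\log n)$ in resilience on some networks (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The obstacle is bandwidth. The adversary makes each relay in the middle of the network serve exponentially many conversations, any one of which could be the real one.

We then show that this obstacle disappears when the receiver can direct the other nodes by local majority votes (Theorem~\ref{thm:directed}). This gives polynomial-time broadcast from every normal source in the undirected networks grown from a clique by the construction of \cite{ZS11}, including preferential-attachment networks, with the smallest possible number of edges per new node. We do not settle the cost of broadcast on all $(2f+1)$-robust graphs.

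\section{System Model}

The network is an undirected graph $\mathcal{G}=\{\mathcal{V},\mathcal{E}\}$ with $n$ nodes, and $\mathcal{V}_i$ is the set of neighbors of node $i$. Communication proceeds in synchronous time-steps, in one of two modes. In the \emph{point-to-point} mode, a node may send a separate private string to each neighbor. In the \emph{wireless} mode, all of its neighbors receive the same string. In both modes a node may stay silent, and a recipient knows which neighbor sent each string.

A single computationally unbounded adversary controls a set $\mathcal{M}$ of \emph{malicious} nodes. The other nodes are \emph{normal}. The point-to-point mode gives the Byzantine fault model, and the wireless mode gives the malicious fault model of \cite{ZS11}. All of our results hold in both.

\begin{definition}[$f$-local set]
A set $\mathcal{M}\subset\mathcal{V}$ is \emph{$f$-local} if $|\mathcal{V}_i\cap\mathcal{M}|\le f$ for every $i\notin\mathcal{M}$.
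\end{definition}

This is the definition used in \cite{ZS11,TVB15}. It places no restriction on the neighborhoods of malicious nodes, and our construction uses this freedom.

\begin{definition}[Transmission]
Fix a source $s$ and a receiver $t$. An algorithm \emph{transmits $m$ bits against $f$-local adversaries} if, for every value in $\{0,1\}^m$ given to $s$, every $f$-local set $\mathcal{M}\subseteq\mathcal{V}\setminus\{s,t\}$ and every behavior of the adversary, $t$ outputs that value with probability at least $2/3$. It has \emph{cost $(B,T)$} if every such execution stops within $T$ time-steps and the normal nodes send at most $B$ bits in total.
\end{definition}

The algorithm may be designed for the particular $\mathcal{G}$, $s$, $t$ and $f$. Nodes may use unlimited computation, private coins and public coins, but they share no secrets in advance. The adversary in our lower bound sees only the public coins and the messages delivered to malicious nodes. Logarithms are to base $2$.

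\section{Reliable Transmission with Locally Bounded Adversaries}

\subsection{Previous Results on Reliable Transmission}

In Koo's Certified Propagation Algorithm (CPA) \cite{Koo04}, a node accepts a value that it hears from the source or from $f+1$ neighbors. Conditions for its success were given in \cite{Pelc05,Ichimura10,ZS11}, and an exact condition in \cite{TVB15}. Pagourtzis, Panagiotakos and Sakavalas \cite{PPS17} proved that no safe algorithm is more resilient when the topology is unknown. For a known topology, they refined the pair cuts of Pelc and Peleg \cite{Pelc05} into an exact condition, and matched it with an algorithm that floods all paths. They also showed that its decision rule is NP-hard to evaluate. That result concerns local computation, and leaves open whether few messages could suffice.

Unconditional lower bounds on Byzantine communication include the quadratic bound of Dolev and Reischuk \cite{DR85} and the recent polynomial bounds of Mizrahi and Wattenhofer for general adversary structures \cite{MW26}. We know of no earlier superpolynomial lower bound on communication in the $f$-local model.

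We will need the following form of the flooding argument from \cite{PPS17}.

\begin{lemma}\label{lem:flood}
If no $2g$-local subset of $\mathcal{V}\setminus\{s,t\}$ separates $s$ from $t$, then a deterministic algorithm transmits any number of bits against $g$-local adversaries.
\end{lemma}

\begin{IEEEproof}
Send the value separately along every path from $s$ to $t$. The receiver looks for a $g$-local set $\mathcal{M}'\subseteq\mathcal{V}\setminus\{s,t\}$ such that all paths avoiding $\mathcal{M}'$ deliver the same value, and outputs that value. The true set $\mathcal{M}$ is a candidate. For any candidate, $\mathcal{M}\cup\mathcal{M}'$ is $2g$-local, so some path avoids both sets. This path delivers the true value.
\end{IEEEproof}

\begin{remark}\label{rem:robust}
A graph is \emph{$r$-robust} \cite{ZS11} if, of any two disjoint nonempty sets of nodes, at least one contains a node with $r$ or more neighbors outside that set. After a $2f$-local set is deleted, each remaining node has at most $2f$ neighbors outside its component. In a $(2f+1)$-robust graph only one component can remain, so Lemma~\ref{lem:flood} applies to every pair of nodes with $g=f$.
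\end{remark}

\subsection{Description of the Network}

Suppose that a relay hears two conflicting accounts over two routes, either of which could be the corrupted one. It must pass on both, so a chain of $L$ such relays would produce $2^L$ accounts. A chain does not permit transmission, however, because the two possible fault sets together cut it. We therefore arrange the relays in a grid. A step in any direction will double the number of accounts, while a local set will be unable to block all directions at once.

The following lemma determines which direction stays open. For $Z\subseteq\mathbb{Z}_p$, write $Z-Z=\{z-z' : z,z'\in Z\}$.

\begin{lemma}\label{lem:diff}
Let $K\ge 2$, and let $(D,p)$ be either $(K,2^K)$ or $(2K,K^4+1)$. There are $h_1,\dots,h_D\in\mathbb{Z}_p$ such that every $K$-element set $Z\subseteq\mathbb{Z}_p$ has an index $c(Z)$ with $h_{c(Z)}\notin Z-Z$.
\end{lemma}

\begin{IEEEproof}
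In the first case take $h_c=2^{c-1}$. If every $h_c$ lies in $Z-Z$, choose for each $c$ a pair in $Z$ with difference $h_c$. These pairs are $K$ edges of a loopless multigraph on $K$ vertices, so they contain a cycle. Summing around it gives a signed sum of distinct $h_c$ that vanishes modulo $2^K$. This is impossible, since such a sum is a nonzero integer of absolute value less than $2^K$.

In the second case there are at most $p^K$ sets $Z$. Each rules out at most $|Z-Z|^{D}\le K^{4K}$ tuples $(h_1,\dots,h_D)$. Since $p^KK^{4K}<p^{2K}$, some tuple remains.
\end{IEEEproof}

Fix positive integers $r$, $f$ and $L$. Put $K=4r$, and take $D$, $p$, $h_1,\dots,h_D$ and $c(\cdot)$ from either case of Lemma~\ref{lem:diff}.

Identify $\mathbb{Z}_p$ with $\{0,\dots,p-1\}$. A set with more than $K$ elements has $K+1$ \emph{reductions}, each obtained by deleting one of its $K+1$ smallest elements. A \emph{list} is a set obtained from $\mathbb{Z}_p$ by one or more reductions. By induction, every list consists of $K$ elements followed by a possibly empty final segment of $\{0,\dots,p-1\}$. Hence there are at most $p^{K+1}$ lists.

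A \emph{cell} is a vector $j$ of $D$ nonnegative integers with $|j|=j_1+\dots+j_D\le L$. It is \emph{terminal} if $|j|=L$. Let $e_c$ be the $c$-th unit vector. We first define a directed graph $\mathcal{H}$, each of whose vertices belongs to a cell.

\begin{enumerate}
\item Every cell has $K+1$ \emph{hubs}. Every nonterminal cell also has one vertex for each list.
\item The successors of a hub of a nonterminal cell are the reductions of $\mathbb{Z}_p$ in that cell. The successors of a list with more than $K$ elements are its reductions in the same cell.
\item A $K$-element list $Z$ in cell $j$ has $K+1$ successors of its own in cell $j$, called its \emph{exits}. Each of these exits has $K+1$ successors of its own, called \emph{ports}, which belong to cell $j+e_{c(Z)}$.
\item Cell $0$ has a single port $s$, which has no predecessor. The successors of every port are the hubs of its cell.
\end{enumerate}

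The graph $\mathcal{H}$ is acyclic, and every vertex except the hubs of terminal cells has exactly $K+1$ successors.

Take $\mathcal{H}$ and a mirror image $\mathcal{H}'$, and write $v'$ for the image of $v$. The vertices $v$ and $v'$ are assigned the same cell. Ignore the directions of the edges, and join each hub of a terminal cell to its image. Call the result $\mathcal{G}_0$, and let $t=s'$.

Finally, obtain the network $\mathcal{G}$ from $\mathcal{G}_0$ by replacing each vertex by $f$ nodes and each edge by a complete bipartite graph. One node of $s$ is the source and one node of $t$ is the receiver. We use the word \emph{vertex} for $\mathcal{G}_0$ and \emph{node} for $\mathcal{G}$; for $f=1$ the two graphs coincide. Counting each port with the cell of its exit gives
\begin{equation}\label{eq:size}
n\le 8f(K+1)^2\,p^{K+1}(L+1)^D .
\end{equation}
The degrees are bounded independently of $L$, since this is true of the sizes of the cells, and edges only join equal or neighboring cells.

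\subsection{Analysis of the Network}

We first show that $\mathcal{G}$ can withstand $r$ times as many faults as our adversary will use.

\begin{lemma}\label{lem:feasible}
A deterministic algorithm transmits any number of bits in $\mathcal{G}$ against $rf$-local adversaries.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal{F}$ be a $2rf$-local set of nodes containing neither the source nor the receiver. Let $\mathcal{F}_0$ be the set of vertices all of whose nodes lie in $\mathcal{F}$. A vertex outside $\mathcal{F}_0$ has a node outside $\mathcal{F}$, so it has at most $2r$ neighbors in $\mathcal{F}_0$.

Call a vertex $v$ of $\mathcal{H}$ \emph{clear} if neither $v$ nor $v'$ lies in $\mathcal{F}_0$. The vertex $s$ is clear. A clear vertex has at most $2r$ successors in $\mathcal{F}_0$, and at most $2r$ successors whose images are in $\mathcal{F}_0$. Unless it is a hub of a terminal cell, it has $4r+1$ successors, so one of them is clear.

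Thus a path of clear vertices leads from $s$ to a hub of a terminal cell. Together with its image, it gives a path from $s$ to $t$ that avoids $\mathcal{F}_0$. Choosing a node outside $\mathcal{F}$ in each internal vertex, we see that $\mathcal{F}$ does not separate the source from the receiver. Now apply Lemma~\ref{lem:flood}.
\end{IEEEproof}

We next define the adversary's fault sets. A \emph{pattern} is an array $x$ of bits $x(c,i)$, where $1\le c\le D$ and $1\le i\le L$. For a nonterminal cell $j$, let
\begin{equation}\label{eq:sigma}
\sigma_j(x)=\sum_{c=1}^D h_c\,x(c,j_c+1) \pmod p .
\end{equation}
In both halves of $\mathcal{G}_0$, declare a list $Z$ of cell $j$ to be \emph{malicious under $x$} if $\sigma_j(x)\notin Z$. An exit is malicious exactly when its list is. All hubs and ports are normal. Let $\mathcal{M}_x$ consist of all nodes of the malicious vertices.

\begin{lemma}\label{lem:local}
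For every pattern $x$, the set $\mathcal{M}_x$ is $f$-local and contains neither the source nor the receiver.
\end{lemma}

\begin{IEEEproof}
The vertices $s$ and $t$ are ports, so they are normal. It remains to check that each normal vertex has at most one malicious neighbor.

A port is adjacent only to hubs and to at most one exit. A normal exit is adjacent only to ports and to its own normal list. The predecessors of a normal list are hubs or larger lists containing it, and all of these are normal. Its exits, if it has any, are normal. Among its reductions, at most one omits $\sigma_j(x)$. Finally, the neighbors of a hub are ports, possibly its image, and the reductions of $\mathbb{Z}_p$, of which at most one omits $\sigma_j(x)$.
\end{IEEEproof}

\section{The Covering Network}

We now combine the executions for all patterns into a single larger network. Running an algorithm on a covering graph is an idea of Angluin \cite{Angluin80}, which Fischer, Lynch and Merritt \cite{FLM86} used to prove Byzantine impossibility results. We apply a cut-set bound \cite{CT06} to the covering graph. Indistinguishability and cut arguments have previously been combined to bound the throughput of Byzantine broadcast \cite{LV12}.

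Two patterns $x$ and $y$ are \emph{equivalent at cell $j$} if $x(c,i)=y(c,i)$ whenever $i>j_c$. Write $[x]_j$ for the class of $x$. Each class at $j$ has $2^{|j|}$ members, and each class at $j+e_c$ is the union of two classes at $j$. By \eqref{eq:sigma}, whether a vertex of cell $j$ is normal under $x$ depends only on $[x]_j$.

\begin{definition}[Covering network]
For a vertex $v$ of cell $j$ that is normal under $x$, the pair $v_x=(v,[x]_j)$ is a \emph{copy} of $v$. The \emph{covering network} has these copies as its vertices. It has an edge between $u_x$ and $v_x$ whenever $u$ and $v$ are adjacent in $\mathcal{G}_0$ and both are normal under $x$.
\end{definition}

There are $2^{DL}$ copies of $s$ and of $t$, one for each pattern. A hub of a terminal cell has only $2^{DL-L}$ copies.

\begin{lemma}\label{lem:cover}
If $u$ and $v$ are adjacent in $\mathcal{G}_0$, then each copy of $v$ is adjacent to at most one copy of $u$.
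\end{lemma}

\begin{IEEEproof}
Let $v$ belong to cell $j$. The copies of $u$ adjacent to $v_x$ are the $u_y$ for which $y\in[x]_j$ and $u$ is normal under $y$. If $u$ belongs to cell $j$ or to a cell $j+e_c$, these copies all coincide.

Otherwise $v$ is a port, and $u$ is an exit of a list $Z$ in cell $j-e_c$, where $c=c(Z)$. The class $[x]_j$ splits into two classes at $j-e_c$, according to the bit in position $(c,j_c)$. By \eqref{eq:sigma}, the values of $\sigma_{j-e_c}$ on these two classes differ by $\pm h_c$. Since $h_c\notin Z-Z$, at most one of the values lies in $Z$. Hence $u$ is normal on at most one of the two classes.
\end{IEEEproof}

Lemma~\ref{lem:cover} allows us to run any algorithm for $\mathcal{G}$ on the covering network. Each copy of $v$ runs the programs of the $f$ nodes of $v$. For each neighbor $u$ of $v$, it exchanges the corresponding messages with its adjacent copy of $u$, and hears silence if there is none. All copies use the same public coins and independent private coins. The source in $s_x$ is given a value $Y_x$, where the $Y_x$ are independent and uniform in $\{0,1\}^m$.

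\begin{lemma}\label{lem:simulate}
For each pattern $x$, let $\mathcal{N}_x=\{v_x : v\text{ is normal under }x\}$. The copies in $\mathcal{N}_x$ behave exactly as the normal nodes do in an execution on $\mathcal{G}$ with malicious set $\mathcal{M}_x$ and source value $Y_x$.
\end{lemma}

\begin{IEEEproof}
If $u$ and $v$ are adjacent and normal under $x$, then $u_x$ is the only copy of $u$ adjacent to $v_x$, by Lemma~\ref{lem:cover}. Every edge leaving $\mathcal{N}_x$ therefore ends at a copy of a vertex that is malicious under $x$.

Let $u$ be such a vertex, in cell $j$. It is malicious throughout $[x]_j$, so none of its copies is adjacent to a member of $\mathcal{N}_x$ in cell $j$. If $u$ is a list, all of its neighbors belong to cell $j$, so all members of $\mathcal{N}_x$ hear silence from $u$. If $u$ is an exit, its only normal neighbors are its ports. These belong to a single cell. By the proof of Lemma~\ref{lem:cover}, their copies in $\mathcal{N}_x$ are either all adjacent to the same copy of $u$, or all adjacent to none.

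The adversary in $\mathcal{G}$ simulates every copy outside $\mathcal{N}_x$, drawing their coins and source values itself. The nodes of a malicious vertex $u$ act as the unique copy of $u$ adjacent to $\mathcal{N}_x$, or stay silent if there is none. Every message that the simulation needs from $\mathcal{N}_x$ is delivered to a malicious node. Each malicious node imitates at most one simulated node, so this behavior is also permitted in the wireless mode. Induction on the time-step shows that the two executions agree.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all positive integers $r$, $f$ and $L$, there is an undirected network with $n\le f(2rL)^{Cr}$ nodes, including a source and a receiver, such that:
\begin{enumerate}
\item a deterministic algorithm transmits any number of bits against $rf$-local adversaries;
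\item every algorithm that transmits $m$ bits against $f$-local adversaries with cost $(B,T)$ satisfies
\begin{equation}\label{eq:main}
B\log(2T+1)\ \ge\ \frac{m\,2^L}{13\,n^2}.
\end{equation}
\end{enumerate}
For fixed $r$ and $f$, there are also networks of bounded degree with these two properties and $n=O(L^{4r})$.
\end{theorem}

\begin{IEEEproof}
Take the network $\mathcal{G}$. By \eqref{eq:size}, the second case of Lemma~\ref{lem:diff} gives $n\le f(2rL)^{Cr}$, and the first case gives $n=O(L^{4r})$ for fixed $r$ and $f$. The first property is Lemma~\ref{lem:feasible}.

For the second, run the algorithm on the covering network, and let $\hat Y_x$ be the output of the receiver in $t_x$. A missing output is replaced by a default value. By Lemmas~\ref{lem:local} and \ref{lem:simulate}, $\hat Y_x=Y_x$ with probability at least $2/3$. Fano's inequality \cite{CT06} then bounds the mutual information $I(Y_x;\hat Y_x)$ from below. For $m\ge2$ it is at least $m-1-m/3\ge m/6$. For $m=1$ it is at least $1-H_2(1/3)>1/13$, where $H_2$ is the binary entropy function. Let $Y$ and $\hat Y$ be the tuples of all source values and all outputs. Since the $Y_x$ are independent,
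\begin{equation}\label{eq:lower}
I(Y;\hat Y)\ \ge\ \sum_x I(Y_x;\hat Y_x)\ \ge\ 2^{DL}\,\frac{m}{13}.
\end{equation}

Let $\Pi$ be the record of all messages sent from copies of vertices of $\mathcal{H}$ to copies of vertices of $\mathcal{H}'$. At most $n^2$ edges of $\mathcal{G}$ join the two halves. Each lies in a terminal cell, so it is represented $2^{DL-L}$ times in the covering network. Every copy belongs to some $\mathcal{N}_x$, so by Lemma~\ref{lem:simulate} each of these edges carries at most $B$ bits toward $\mathcal{H}'$, within $T$ time-steps. Its record is a sequence of at most $B$ pairs, each consisting of a time-step and a bit, and there are at most $(2T+1)^B$ such sequences. The entropy of $\Pi$ thus satisfies
\[
H(\Pi)\le n^2\,2^{DL-L}B\log(2T+1).
\]

Let $R$ consist of the public coins and the private coins of all copies of vertices of $\mathcal{H}'$. Then $R$ is independent of $Y$, and $\hat Y$ is a function of $\Pi$ and $R$. Hence
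\[
I(Y;\hat Y)\le I(Y;\Pi,R)=I(Y;\Pi\mid R)\le H(\Pi).
\]
Comparing with \eqref{eq:lower} gives \eqref{eq:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:main}
In each of the following cases, there are arbitrarily large networks that permit transmission against $r$-local adversaries, and in which every algorithm that transmits one bit against $1$-local adversaries obeys the stated bound.
\begin{enumerate}
\item The integer $r\ge1$ is fixed, the degrees are bounded, and $B\log(2T+1)\ge 2^{\Omega(n^{1/(4r)})}$.
\item We have $r=\Omega(\log n/\log\log n)$ and $B\log(2T+1)\ge n^{\log n}$.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Take $f=m=1$. For the first case, let $L$ grow and use $n=O(L^{4r})$. For the second, let $r$ grow and put $L=r^3$. Then $\log n=O(r\log r)$. This gives the lower bound on $r$, and also $L\ge(\log n)^2+2\log n+4$ for large $r$.
\end{IEEEproof}

\begin{remark}
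The cost cannot be amortized over a long message. If every string sent in one time-step has at most $b$ bits, then an edge has at most $2^{(b+1)T}$ possible records. The same proof gives $m/T\le 13n^2(b+1)2^{-L}$ for every $m$.
\end{remark}

\begin{remark}
The receiver need not be exceptional. Take $f=1$ and add $n^2$ further ports to cell $0$ of $\mathcal{H}'$. These make up all but a vanishing fraction of the enlarged network, and both parts of the proof apply with any one of them as the receiver. Thus a normal source can reach all of them that are normal, but it cannot reach any one of them efficiently.

Some nodes cannot be reached at all. A hub of a terminal cell has the same view under two equivalent patterns, even when their source values differ. By Remark~\ref{rem:robust}, the networks of Theorem~\ref{thm:main} are therefore not $(2f+1)$-robust.
\end{remark}

\section{Broadcasting in Incrementally Constructed Networks}

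In the attack above, the relays have no reliable source of instructions about which conversation to serve. We now show that such a source removes the difficulty. The hypothesis of the next theorem is the familiar sufficient condition for CPA to carry a value \emph{from} $t$ \cite{Ichimura10}. The conclusion concerns values sent \emph{to} $t$.

\begin{theorem}\label{thm:directed}
Suppose that the nodes of a known undirected network can be ordered, starting with $t$, so that every other node is adjacent to $t$ or has at least $2f+1$ earlier neighbors. Then, for every source, a deterministic algorithm transmits $m$ bits to $t$ against $f$-local adversaries, with time, communication and computation polynomial in $n$ and $m$.
\end{theorem}

The proof is in the Appendix. It adapts the dispute control method of Beerliov\'a-Trub\'iniov\'a and Hirt \cite{BH06}, in which each failed attempt identifies a pair of nodes that are not both normal. Here the reports about a failure must themselves be relayed, and may fail in turn. The ordering ensures that this regress ends quickly.

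For example, take the undirected version of $\mathcal{H}$ and add a receiver adjacent to all hubs of terminal cells. Theorem~\ref{thm:directed} applies with $f=2r$, and $s$ reaches this receiver at polynomial cost. The depth of the grid alone is therefore not responsible for the lower bound.

Zhang and Sundaram \cite{ZS11} showed that adding a node with at least $r$ neighbors preserves $r$-robustness, and observed that preferential attachment is a special case. CPA need not succeed from an arbitrary source in such a network. It stops after one step if no node at distance two from the source has $f+1$ neighbors in common with it. Efficient broadcast is nevertheless possible.

\begin{corollary}\label{cor:grown}
Let a known undirected network be obtained from a clique on at least $2f+1$ nodes by repeatedly adding a node adjacent to at least $2f+1$ existing nodes. Then any normal source can deliver its value to all normal nodes against $f$-local adversaries, deterministically and with polynomial time, communication and computation.
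\end{corollary}

\begin{IEEEproof}
The earliest normal node lies in the initial clique, since otherwise it would have $2f+1$ malicious neighbors. The clique therefore contains at most $f$ malicious nodes. Fix $2f+1$ nodes of the clique. Each satisfies the hypothesis on $t$ in Theorem~\ref{thm:directed}. The source transmits its value to each of them in turn, using a fixed polynomial number of time-steps for each. Each then announces the result as described in the Appendix. Every normal node receives the correct value in at least $f+1$ of the $2f+1$ announcements, and takes the majority.
\end{IEEEproof}

The number of edges per new node cannot be reduced to $2f$. The last node could then be separated from the source by its $2f$ neighbors, which rules out transmission even with $f$ malicious nodes in total \cite{Dolev82}.

\section{Conclusion and Discussion}

Under a bound on the total number of faults, reliable transmission is cheap whenever it is possible. We have shown that this fails under a local bound. It continues to fail when the network could tolerate any constant multiple of the faults actually present, or even a nearly logarithmic multiple. Cut conditions, which exactly describe feasibility, thus do not by themselves guarantee a usable algorithm. On the other hand, undirected networks grown from a clique support efficient broadcast with no such margin.

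Three questions remain. The first is whether every $(2f+1)$-robust undirected graph supports broadcast with polynomial cost. Our covering argument cannot refute this, because it needs relays that are unable to learn the source's value. The second is whether the exponent in Corollary~\ref{cor:main} must decrease with $r$. The third is what can be proved when the bound $f$ is imposed on the neighborhoods of malicious nodes as well.

\appendix

\begin{IEEEproof}[Proof of Theorem~\ref{thm:directed}]
Give each neighbor of $t$ the single \emph{parent} $t$. Give each remaining node other than $t$ exactly $2f+1$ of its earlier neighbors as parents. An \emph{arc} $(v,w)$ leads from a node $v$ to a parent $w$. Since $t$ is normal, a strict majority of the parents of every other normal node are normal.

\emph{Announcements.} To announce a bit, $t$ sends it to its neighbors. In order, each other node takes the majority of the bits received from its parents and sends the result to its neighbors. By induction, all normal nodes obtain the bit. Thus $t$ can direct the steps below. It maintains and announces a set of \emph{live} arcs, initially all of them, subject to the invariant that every arc between two normal nodes is live.

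\emph{Probes.} To \emph{probe} a node $u$ for a bit $b$ that it holds, $t$ instructs $u$ to send the set $\{b\}$ on its live outgoing arcs. Then each node earlier than $u$, in reverse order, sends on its live outgoing arcs the union of the sets that it has received on live arcs from nodes no later than $u$. A missing or malformed message counts as the empty set. Each node records the set that it received on each arc.

The probe \emph{fails} if $t$ receives both $0$ and $1$. Otherwise $t$ takes the answer to be $1$ if it received $1$, and $0$ if it did not. If $u$ is normal, a path of normal nodes and live arcs leads from $u$ to $t$, so $t$ receives $b$. Hence a probe of a normal node either fails or gives the correct answer.

\emph{Handling a failure.} We claim that, after a failed probe of $u$, at most $n^2$ further probes allow $t$ either to delete a live arc while preserving the invariant, or to obtain a failed probe of a node earlier than $u$.

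The receiver probes every other node earlier than $u$ for every bit of its record of the failed probe. The records contain two bits per arc, so this takes at most $n^2$ probes. If one of them fails, the claim holds. Otherwise $t$ has a report from each of these nodes, and the reports of normal nodes are true. Count its own record as a report too.

Suppose that there is a live arc $(v,w)$, with $v$ earlier than $u$, on which the set reported by $w$ differs from the union of the sets reported by $v$. Then $v$ and $w$ are not both normal, and $t$ deletes this arc.

If there is no such arc, trace each of the values $0$ and $1$ backward from $t$ through the reports. Each step moves to a later node, so each trace ends at $u$. Thus each value is reported on some live arc leaving $u$. If the only parent of $u$ is $t$, then $u$ sent both values and is malicious, so $t$ deletes that arc.

Otherwise $u$ has $2f+1$ parents. If $u$ is normal and holds $b$, at least $f+1$ of them report exactly $\{b\}$ on live arcs from $u$, and every parent that reports $1-b$ on such an arc is malicious. The receiver therefore looks for a value $b'$ such that $f+1$ parents report exactly $\{b'\}$ on live arcs from $u$. If there is none, then $u$ is malicious, and $t$ deletes any live arc leaving $u$. If there is one, $t$ deletes a live arc leaving $u$ on which $1-b'$ is reported. Either $u$ is malicious, or $b'=b$ and the arc ends at a malicious parent. This proves the claim.

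\emph{Cost.} The receiver probes the source for each of its $m$ bits. After a failure, it applies the claim repeatedly, always to the most recent failed probe, until an arc is deleted. It then probes the source again. The failed node moves strictly earlier each time, so a deletion occurs within $n^3$ probes. There are fewer than $n^2$ arcs, so $O(m+n^5)$ probes suffice in total. Each probe and its announcement have polynomial cost.
\end{IEEEproof}

\end{document}
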